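\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\hA}{\widehat{\mathcal A}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large Instance-Optimal Feature Selection by Sparse Convex Clustering}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sparse convex clustering combines a fusion penalty on observations with a group-lasso penalty on features. Its existing selection theorem is one-sided: it concerns the removal of a given noise feature, and does not ensure that any informative feature is kept. We prove that, with the $\ell_1$ fusion norm, the method recovers the informative set exactly. The guarantee is non-asymptotic and allows sub-Gaussian noise of unknown distribution with arbitrary dependence between features. The signal condition is an explicit norm bound on each informative column of the mean matrix. For every column, taken up to rearrangement, this condition is necessary for all procedures up to a universal constant. For features that split the sample into two groups, the method attains the exact minimax constant under Gaussian noise. With the $\ell_2$ or $\ell_\infty$ fusion norm, in contrast, no tuning improves on the threshold of variance screening.
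\end{abstract}

\noindent\textbf{Key words:} Convex clustering; Exact support recovery; Group lasso; Minimax lower bound; Rare clusters

\section{Introduction}

When observations are clustered on many features, one usually also wants to know which features separate the clusters. Such a feature may shift half of the sample by a small amount, or a rare group by a large amount, or do something in between.

Convex clustering (Pelckmans et al., 2005; Hocking et al., 2011) gives each observation its own center and penalizes differences between centers. Wang, Zhang, Sun and Fang (2018) added a penalty that removes whole features. For a column-centered data matrix $X\in\mathbb R^{n\times p}$, their \emph{sparse convex clustering} estimator with uniform fusion weights is
\begin{equation}\label{scc}
\widehat A=\mathop{\rm argmin}_{A\in\mathbb R^{n\times p}}\ \frac12\|X-A\|_F^2+\gamma_1\sum_{i<i'}\|A_{i\cdot}-A_{i'\cdot}\|_q+\gamma_2\sum_{j=1}^p u_j\|a_j\|_2 ,
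\end{equation}
where $A_{i\cdot}$ and $a_j$ are the rows and columns of $A$, and $q\in\{1,2,\infty\}$. Their theory gives a prediction bound and then a selection consistency theorem (their Theorem 3). The latter asserts that each noise feature is removed with probability tending to one, under conditions that include $\gamma_1>4\sigma\{\log(p\binom n2)/n\}^{1/2}$ at noise level $\sigma$.

That conclusion leaves the informative features uncontrolled. In fact, for $q=1$ and bounded means, such a large $\gamma_1$ removes every feature, and for $q=2$ the assertion can fail (Proposition \ref{prop}).

In this article we determine when \eqref{scc} selects exactly the right features. For $a\in\mathbb R^n$, let $a_{(1)}^2\ge\dots\ge a_{(n)}^2$ be its ordered squared entries, and define
\begin{equation}\label{norm}
N(a)^2=\max_{1\le k\le n}\frac{a_{(1)}^2+\dots+a_{(k)}^2}{\psi(k)},\qquad
\psi(k)=\log p+k\log\Big(1+\frac{\sqrt{n\log p}}{k}\Big).
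\end{equation}
Our main result is that \eqref{scc} with $q=1$, run on a short explicit grid of tuning parameters, recovers the informative set once every informative mean column has $N(a)\ge C\sigma$. Conversely, if one column has $N(a)\le c\sigma$, no procedure can reliably find it, even if the list of its entries is known. This is the sense in which the method is \emph{instance-optimal}. We also obtain exact constants for two-group features, and we show that the choice $q=1$ is essential.

\subsection{Related Work}

Most theory for convex clustering concerns estimation error (Tan and Witten, 2015; Rosen and Xu, 2026) or recovery of the partition (Sun et al., 2021). Other variants with feature selection were proposed by Wang and Allen (2021) and Chakraborty and Xu (2023). Li and Li (2026) obtain minimax estimation rates for pairwise fusion with a group penalty in multitask regression. The closest selection result that we know is that of Banerjee et al. (2017), who screen features by the merge sizes of univariate convex clustering. They allow very general unimodal noise. Their exact recovery result requires a bounded number of informative features, each split into several clusters at the population level. We allow any number of informative features, and cluster proportions or mean differences that tend to zero.

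A second line of work treats sparse Gaussian mixtures (Azizyan et al., 2013; Jin et al., 2017; Verzelen and Arias-Castro, 2017). There, screening by sample variance succeeds when $\|a\|_2^2\gtrsim\sigma^2\sqrt{n\log p}$. Pooling across features can do better when many features share one two-group split, an assumption we do not make.

The thresholds that appear below are familiar in sparse signal detection. Rates of the form $\psi(k)$ are due to Collier et al. (2017) and Liu et al. (2021); see Knight and Chhor (2026) for submatrices. The curve $\rho(\beta)$ in Theorem \ref{sharp} is that of Ingster (1997) and Donoho and Jin (2004). Chan and Walther (2015) extended it to many simultaneous tests, and Zhong et al. (2013) showed that thresholded sums of squares attain it. Our contribution is that the program \eqref{scc} attains these limits, and does so up to a constant for every profile and without knowledge of the noise law. An unknown law is costly for a single vector (Comminges et al., 2021); here the noise features supply the calibration. Our lower bounds use permutation mixtures, for which see Han and Niles-Weed (2024), and a relative entropy treatment of sampling without replacement in the spirit of Stam (1978).

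\subsection{Paper Organization}

Section 2 gives the model and the structure of the estimator. Section 3 states the theorems. Section 4 discusses weights and tuning, and Section 5 is a summary. All proofs are in the Appendix.

\section{Sparse Convex Clustering}

\subsection{Model}

Let $n\ge2$, $p\ge3$ and $H=I-\one\one^{\rm T}/n$. The centered features are
\[
x_j=a_{0j}+H\eps_j,\qquad \one^{\rm T}a_{0j}=0,\qquad j=1,\dots,p .
\]
The clusters are the groups of equal rows of $A_0=(a_{01},\dots,a_{0p})$, and their number is unrestricted. The informative set is $\A=\{j:a_{0j}\ne0\}$, of size $1\le p_0<p$. The selected set is $\hA=\{j:\widehat a_j\neq0\}$. We use two noise models.
\begin{itemize}
\item[(S)] There is a distribution $F$ with $\int e^{tx}\,dF(x)\le e^{\sigma^2t^2/2}$ for all $t$, such that each $\eps_j$ has i.i.d.\ entries with law $F$. The vectors $\eps_1,\dots,\eps_p$ may be arbitrarily dependent.
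\item[(G)] All $np$ noise entries are i.i.d.\ $\mathcal N(0,\sigma^2)$.
\end{itemize}
Unless stated otherwise, $u_j=1$. We write $\lambda=n\gamma_1$ and $\|\cdot\|=\|\cdot\|_2$. The map $S_t$ is entrywise soft thresholding, $S_t(x)_i={\rm sgn}(x_i)(|x_i|-t)_+$, and $\bar v_B$ is the average of $v$ over $B$. The letters $C,c$ denote positive universal constants that may change from line to line.

\subsection{The Estimator for $q=1$}

Let $J(a)=\sum_{i<i'}|a_i-a_{i'}|$, and define
\[
b(x)=\mathop{\rm argmin}_{a\in\mathbb R^n}\Big\{\frac12\|Hx-a\|^2+\gamma_1J(a)\Big\},\qquad T(x)=\|b(x)\| .
\]
Thus $b(x)$ is the convex clustering fit to a single centered feature. The next lemma is a case of the known decomposition of proximal maps (Yu, 2013).

\begin{lemma}\label{prox}
If $q=1$, then $\widehat a_j=\{1-\gamma_2u_j/T(x_j)\}_+\,b(x_j)$, read as $0$ if $T(x_j)=0$. Hence $\hA=\{j:T(x_j)>\gamma_2u_j\}$.
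\end{lemma}

The statistic $T^2$ is not a sum over observations. The following lemma compares it with a thresholded sum of squares.

\begin{lemma}\label{det}
Let $x\in\mathbb R^n$.
\begin{itemize}
\item[(a)] If $\bar v_B-\bar v_{B^c}\le\lambda$ for every nonempty proper subset $B$, then $T(x)\le\|x-v\|$.
\item[(b)] With $y=S_{\lambda/4}(x)$, we have $|b_i(x)|\le|y_i|+4\|y\|_1/n$ for every $i$.
\item[(c)] If $\one^{\rm T}a=0$, then
\begin{gather*}
T(a+x)^2-T(x)^2-2\ip{a}{b(x)}\ge\|b(a+x)-b(x)\|^2\ge\|S_{2\lambda}(a)\|^2,\\
\|b(a+x)-a\|\le T(x)+\sqrt{2\gamma_1J(a)} .
\end{gather*}
\end{itemize}
\end{lemma}

\section{Theoretical Properties}

We begin with a finite sample result that holds at every value of $\gamma_1$.

\begin{theorem}\label{finite}
Assume (S) and let $q=1$. There is a universal constant $C_*$ for which the following holds. Fix $\gamma_1\ge0$ and $\delta\in(0,1)$, and put
\[
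L=\log(4p/\delta),\qquad \kappa=e^{-\lambda^2/(64\sigma^2)},\qquad R=\sigma^2\big(L+\sqrt{n\kappa L}\big).
\]
Choose
\begin{equation}\label{g2}
\gamma_2^2=\min_{1\le j\le p}T(x_j)^2+C_*R .
\end{equation}
Then, with probability at least $1-\delta$,
\begin{gather}
\big\{j:\|S_{2\lambda}(a_{0j})\|^2>4C_*R\big\}\subseteq\hA\subseteq\A,\label{sandwich}\\
\|\widehat A-A_0\|_F^2\le3\gamma_1\sum_{j}J(a_{0j})+C\sigma^2p_0(L+n\kappa).\label{pred}
\end{gather}
\end{theorem}

\begin{remark}
The inclusions \eqref{sandwich} show what fusion does for selection. It costs at most $2\lambda$ in each entry of the signal, and it damps the noise term $\sqrt{nL}$ by the factor $\sqrt\kappa$. The bound \eqref{pred} is a by-product. Its first term is the one in Theorem 1 of Wang et al. (2018), now without a lower bound on $\gamma_1$.
\end{remark}

Next we choose $\gamma_1$. Let $r_k=\lfloor\log(1+\sqrt{n\log p}/k)\rfloor$. For $r=0,1,\dots,r_1$, let $\hA_r$ be the set selected by \eqref{scc} with $q=1$, with $\gamma_1=8\sigma\sqrt{2r}/n$, and with $\gamma_2$ given by \eqref{g2} for $\delta=2^{-r-1}/p$. The following two theorems are our main result.

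\begin{theorem}\label{upper}
Assume (S). There is a universal constant $C^*$ such that, with probability at least $1-1/p$, every $\hA_r$ is contained in $\A$, and for all $j$ and $k$,
\begin{equation}\label{kcond}
\sum_{i\le k}(a_{0j})_{(i)}^2\ge (C^*\sigma)^2\psi(k)\quad\Longrightarrow\quad j\in\hA_{r_k}.
\end{equation}
In particular, if $\min_{j\in\A}N(a_{0j})\ge C^*\sigma$, then $P(\bigcup_r\hA_r=\A)\ge1-1/p$. If one value of $k$ serves all $j\in\A$, the single fit $\hA_{r_k}$ equals $\A$ with the same probability.
\end{theorem}

For $j\in\A$, let $\mathcal O(A_0,j)$ consist of the matrices obtained from $A_0$ by permuting the entries of column $j$ and then possibly exchanging that column with a zero column. A \emph{selector} is any statistic $\widetilde\A$ whose values are subsets of $\{1,\dots,p\}$.

\begin{theorem}\label{lower}
Assume (G), $p\ge32$ and $p_0\le p/2$. There is a universal $c^*>0$ such that, for every $A_0$ and every $j\in\A$ with $N(a_{0j})\le c^*\sigma$,
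\[
\inf_{\widetilde\A}\ \max_{A\in\mathcal O(A_0,j)}P_A\big(\widetilde\A\ne\{j':a_{j'}\ne0\}\big)\ge\frac12 .
\]
\end{theorem}

\begin{remark}
The selector in Theorem \ref{lower} may know $\sigma$, all the other informative columns, and the list of entries of $a_{0j}$. The lower bound does not need many clusters: if $A_0$ has two distinct rows, each matrix in $\mathcal O(A_0,j)$ has at most four. Since $\psi(n)\le\log p+\sqrt{n\log p}$, Theorem \ref{upper} never asks for more signal than variance screening, up to a constant. For a feature that marks a cluster of $k$ observations, it asks only for $\|a_{0j}\|^2\gtrsim\sigma^2\psi(k)$. When $k$ is bounded and $n\le p$, this is of order $\sigma^2\log p$.
\end{remark}

For two-group features the constants can be matched. Let $\Theta(k,\mu)$ be the set of matrices with $p_0$ informative columns, each of the form $\mu_jH\one_{B_j}$ with $|B_j|=k\le n/2$ and $|\mu_j|\ge\mu$. Define
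\[
\rho(\beta)=\beta-\tfrac12\quad(\tfrac12<\beta\le\tfrac34),\qquad \rho(\beta)=(1-\sqrt{1-\beta})^2\quad(\tfrac34<\beta<1).
\]

\begin{theorem}\label{sharp}
Assume (G). Let $p\to\infty$, $\nu=n/\log p\to\infty$, $p_0=p^{o(1)}$ and $k/n=\nu^{-\beta+o(1)}$, where $\beta\ge0$ and $\beta\notin\{1/2,1\}$. Put
\[
\frac{\mu_*^2}{\sigma^2}=
\begin{cases}
2n\sqrt{n\log p}\,/\{k(n-k)\},&\beta<1/2,\\
2\rho(\beta)\log\nu,&1/2<\beta<1,\\
2(\log p)/k,&\beta>1,
\end{cases}
\]
and fix $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] There are deterministic $\gamma_1,\gamma_2$ for which \eqref{scc} with $q=1$ satisfies $P(\hA=\A)\to1$ uniformly over $\Theta(k,(1+\eta)\mu_*)$.
\item[(b)] No selector has this property over $\Theta(k,(1-\eta)\mu_*)$.
\end{itemize}
\end{theorem}

The other two fusion norms behave differently.

\begin{theorem}\label{qtwo}
Assume (G) and let $q\in\{2,\infty\}$. Let $p\to\infty$ and $\log p=o(n)$, and suppose that $p_0$, $\log n$ and $\max_j\|a_{0j}\|_\infty/\sigma$ are at most $p^{o(1)}$. Fix $\eta\in(0,1)$.
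\begin{itemize}
\item[(a)] If $\min_{j\in\A}\|a_{0j}\|^2\ge(2+\eta)\sigma^2\sqrt{n\log p}$, then $P(\hA=\A)\to1$ for $\gamma_1=0$ and a suitable $\gamma_2$.
\item[(b)] If $\max_{j}\|a_{0j}\|^2\le(2-\eta)\sigma^2\sqrt{n\log p}$, then with probability tending to one, simultaneously for all $\gamma_1,\gamma_2\ge0$, the set $\hA$ is empty or contains a noise feature.
\end{itemize}
\end{theorem}

\begin{remark}
Let $p=n$, and let a bounded number of features shift $\lfloor n^{1/4}\rfloor$ observations by $\mu$. With $q=1$, selection is exact above the minimax threshold $\mu_*\sim\sigma\sqrt{(\log n)/2}$. With $q=2$ or $q=\infty$, it fails at every tuning for all $\mu\le\sigma n^{o(1)}$.
\end{remark}

Finally, we relate these results to Theorem 3 of Wang et al. (2018). In our notation its conditions, as $n,p\to\infty$, are
\begin{equation}\label{old}
\gamma_1>4\sigma\sqrt{\frac{\log(p\binom n2)}{n}},\qquad \frac{\gamma_1\sum_jJ(a_{0j})}{np}\to0,\qquad\gamma_2\to0,\qquad\frac{\gamma_2\|u\|_1^2}{np}\to0 .
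\end{equation}

\begin{proposition}\label{prop}
(a) Let $q=1$, let $\gamma_2$ and $u$ be arbitrary, and assume only that $Ee^{t\eps_{ij}}\le e^{\sigma^2t^2/2}$ for all $i,j,t$. If $\gamma_1\ge2\sigma\sqrt{2\log(2np/\delta)}/n$, then $P(\hA\subseteq\A)\ge1-\delta$. Under \eqref{old}, $P(\widehat A=0)\to1$ whenever $\max_j\|a_{0j}\|_\infty\le\sigma\sqrt{n\log p}$.

(b) For $q=2$ there is a sequence of problems satisfying (G) and \eqref{old} in which $P(\widehat a_j=0)\to0$ for every noise feature $j$.
\end{proposition}

\section{Practical Issues}

\subsection{Selection of Weights}

Wang et al. (2018) recommend taking $u_j$ to be the reciprocal norm of the $j$th column fitted with $\gamma_2=0$. For $q=1$ this is $u_j=1/T(x_j)$, and Lemma \ref{prox} gives $\hA=\{j:T(x_j)^2>\gamma_2\}$. All our selection results for $q=1$ therefore hold for these adaptive factors, with $\gamma_2$ replaced by its square. The lower bounds apply to every selector, so they also cover data-dependent fusion weights.

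\subsection{Selection of Tuning Parameters}

The rule in Theorem \ref{upper} needs only a valid value of $\sigma$ in (S). It does not use $F$, $p_0$, or the number or sizes of the clusters. Each $b(x_j)$ can be computed in $O(n\log n)$ operations (Hocking et al., 2011), and the grid has $O(\log(n\log p))$ points. We have not optimized $C_*$, and we report no numerical experiments.

\section{Summary}

Sparse convex clustering with the $\ell_1$ fusion norm selects features exactly under a condition that no method can weaken by more than a constant factor, whatever the profile of the feature. For two-group Gaussian features, in the regimes of Theorem \ref{sharp}, it loses no constant at all. These results concern selection. The tuning that is best for selection need not recover the partition, and for weak dense features it is $\gamma_1=0$. We leave open the exact constants when $\beta\in\{1/2,1\}$ or $p_0$ is a power of $p$, and the analogue of Theorem \ref{qtwo} for data-dependent weights.

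\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Azizyan, M., Singh, A. and Wasserman, L. (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. \emph{NeurIPS}.
\item Banerjee, T., Mukherjee, G. and Radchenko, P. (2017). Feature screening in large scale cluster analysis. \emph{J. Multivariate Anal.} 161.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chakraborty, S. and Xu, J. (2023). Biconvex clustering. \emph{J. Comput. Graph. Statist.} 32.
\item Chan, H. P. and Walther, G. (2015). Optimal detection of multi-sample aligned sparse signals. \emph{Ann. Statist.} 43.
\item Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45.
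\item Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.} 49.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}. Springer.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Hocking, T. D., Joulin, A., Bach, F. and Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. \emph{ICML}.
\item Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6.
\item Jin, J., Ke, Z. T. and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. \emph{Ann. Statist.} 45.
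\item Knight, P. and Chhor, J. (2026). Minimax optimal submatrix detection: sharp non-asymptotic rates. arXiv:2605.09569.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\item Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.
\item Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49.
\item Pelckmans, K., De Brabanter, J., Suykens, J. and De Moor, B. (2005). Convex clustering shrinkage. \emph{PASCAL Workshop on Statistics and Optimization of Clustering}.
\item Rosen, S. and Xu, J. (2026). Affinity graph connectivity in convex clustering. arXiv:2605.24673.
\item Stam, A. J. (1978). Distance between sampling with and without replacement. \emph{Statist. Neerlandica} 32.
\item Sun, D., Toh, K.-C. and Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. \emph{J. Mach. Learn. Res.} 22.
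\item Tan, K. M. and Witten, D. (2015). Statistical properties of convex clustering. \emph{Electron. J. Statist.} 9.
\item Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. \emph{Ann. Statist.} 45.
\item Wang, B., Zhang, Y., Sun, W. W. and Fang, Y. (2018). Sparse convex clustering. \emph{J. Comput. Graph. Statist.} 27. arXiv:1601.04586.
\item Wang, M. and Allen, G. I. (2021). Integrative generalized convex clustering optimization and feature selection for mixed multi-view data. \emph{J. Mach. Learn. Res.} 22.
\item Yu, Y. (2013). On decomposing the proximal map. \emph{NeurIPS}.
\item Zhong, P.-S., Chen, S. X. and Xu, M. (2013). Tests alternative to higher criticism for high-dimensional means under sparsity and column-wise dependence. \emph{Ann. Statist.} 41.
\end{list}}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

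By scaling we take $\sigma=1$. We write $\ell=\log p\ge1$ and $Z\sim\mathcal N(0,I_n)$. We use three standard facts.
\begin{itemize}
\item[(F1)] (Fano.) If $M\ge2$ and ${\rm KL}(P_i\|P_0)\le D$ for $i=1,\dots,M$, every test among $P_1,\dots,P_M$ has average error at least $1-(D+\log2)/\log M$.
\item[(F2)] If $f$ is 1-Lipschitz, then ${\rm Var}f(Z)\le1$ and $P(|f(Z)-Ef(Z)|>t)\le2e^{-t^2/2}$ (Boucheron et al., 2013).
\item[(F3)] $P(|\chi_d^2-d|>2\sqrt{dt}+2t)\le2e^{-t}$ (Laurent and Massart, 2000). If $\sqrt d\ll x\ll d$, then $\log P(\chi^2_d\ge d+x)\sim-x^2/(4d)$ (Dembo and Zeitouni, 1998, Theorem 3.7.1).
\end{itemize}

\subsection*{A.1 Proofs of Lemmas \ref{prox} and \ref{det}}

The function $\gamma_1J$ is the support function of
\[
K=\Big\{\gamma_1\sum_{i<i'}z_{ii'}(e_i-e_{i'}):|z_{ii'}|\le1\Big\}\subseteq\one^\perp\cap[-\lambda,\lambda]^n .
\]
Let $\Pi(x)$ be the projection of $Hx$ onto $K$. By Moreau's decomposition, $b(x)=Hx-\Pi(x)$ and $\Pi(x)\in\gamma_1\partial J(b(x))$. Hence $T(x)={\rm dist}(Hx,K)$ is 1-Lipschitz and $\nabla T^2=2b$. The map $b$ is odd and commutes with permutations.

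\pf{Lemma \ref{prox}} Let $a$ be the proposed solution. It is a nonnegative multiple of $b(x_j)$, so $\Pi(x_j)\in\gamma_1\partial J(a)$. Also $b(x_j)-a\in\gamma_2u_j\partial\|a\|$. Adding the two inclusions gives the optimality condition for column $j$. \done

\pf{Lemma \ref{det}} (a) For each nonempty proper $B$,
\begin{equation}\label{cut}
\ip{Hv}{\one_B}=\frac{|B||B^c|}{n}(\bar v_B-\bar v_{B^c})\le\gamma_1|B||B^c|=\gamma_1J(\one_B).
\end{equation}
Both ends vanish for the two remaining sets $B$. Integrating over the level sets of an arbitrary $a$ gives $\ip{Hv}{a}\le\gamma_1J(a)$. Thus $Hv\in K$ and $T(x)\le\|Hx-Hv\|\le\|x-v\|$.

(b) Put $v=x-y$. Then $\|v\|_\infty\le\lambda/4$, so \eqref{cut} holds. We can write $\Pi(x)_i=\gamma_1\sum_{i'\ne i}z_{ii'}$, where $z$ is antisymmetric, $|z_{ii'}|\le1$, and $z_{ii'}=1$ whenever $b_i>b_{i'}$. Fix $i$ and let $B=\{i':b_{i'}\ge b_i\}$.

If $|B|\le n/4$, then $\Pi(x)_i\ge\gamma_1(n-2|B|)\ge\lambda/2\ge(Hv)_i$, so $b_i\le(Hy)_i\le|y_i|+\|y\|_1/n$. If $|B|>n/4$, we use $\ip{\Pi(x)}{\one_B}=\gamma_1|B||B^c|\ge\ip{Hv}{\one_B}$ to get
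\[
|B|\,b_i\le\ip{b}{\one_B}\le\ip{Hy}{\one_B}\le\|y\|_1 .
\]
This proves the upper bound on $b_i$. Applying it to $-x$ gives the lower bound.

(c) Let $d=\Pi(a+x)-\Pi(x)$, so that $b(a+x)=b(x)+(a-d)$. The projection property gives $\ip{b(x)}{d}\le0$, and expanding the square yields the first inequality. The second follows from $\|d\|_\infty\le2\lambda$. Projections are firmly nonexpansive, so $\|d\|^2\le\ip{d}{a}\le2\gamma_1J(a)$, which gives the last inequality. \done

\subsection*{A.2 Proofs of Theorems \ref{finite} and \ref{upper}}

The main step is to show that fusion damps the fluctuations of $T^2$, and of the cross term in Lemma \ref{det}(c), under any sub-Gaussian law.

\begin{lemma}\label{conc}
Let $\eps\in\mathbb R^n$ have i.i.d.\ entries with law $F$ as in (S). Let $\one^{\rm T}a=0$, $a'=S_{2\lambda}(a)$ and $L\ge1$. Put $\kappa=e^{-\lambda^2/64}$, $V=L+n\kappa$, $R=L+\sqrt{n\kappa L}$ and $m=ET(\eps)^2$. With probability at least $1-4e^{-L}$,
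\[
T(\eps)^2\le CV,\qquad|T(\eps)^2-m|\le CR,\qquad-2\ip{a}{b(\eps)}\le\tfrac12\|a'\|^2+CR .
\]
\end{lemma}

\pf{Lemma \ref{conc}} We use Chernoff's bound in the following form. If $E[e^{\theta Y}1_G]\le e^{C\theta^2w}$ for $0\le\theta\le c$, then $P(G\cap\{Y>C'(\sqrt{wL}+L)\})\le e^{-L}$, where $C'$ depends only on $C$ and $c$. Note that $\sqrt{VL}\le R$.

\smallskip\textbf{Step 1: a good event.} Let $y=S_{\lambda/4}(\eps)$ and $\zeta_i=(1+\lambda+|\eps_i|)|y_i|$. Then $\zeta_i\le(1+5|\eps_i|)|\eps_i|1\{|\eps_i|>\lambda/4\}$ and $P(|\eps_i|>\lambda/4)\le2\kappa^2$. The Cauchy--Schwarz inequality and the sub-Gaussian moment bounds give
\begin{equation}\label{mom}
E\zeta_i^s\le\kappa\,C^s s!,\qquad s=1,2,\dots
\end{equation}
Hence $Ee^{\zeta_i/C_1}\le1+\kappa$ for a universal $C_1$. By Markov's inequality, the permutation-invariant event $G=\{\sum_i\zeta_i\le C_1V\}$ has probability at least $1-e^{-L}$. On $G$, using Lemma \ref{det}(a) with $v=\eps-y$,
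\[
T(\eps)^2\le\|y\|^2\le C_1V,\qquad \frac{\|y\|_1}{n}\le Q:=\frac{C_1V}{n(1+\lambda)} .
\]
Also $E|y_1|\le Q$, since $E\zeta_1\le C_1\kappa$.

Suppose $L>n$. Then $V\le2R$ and $m\le n\le R$. Lemma \ref{det}(b) gives $\|b(\eps)\|_1\le5\|y\|_1$, so on $G$,
\[
2|\ip{a}{b(\eps)}|\le2\|a'\|T(\eps)+20\lambda\|y\|_1\le\tfrac12\|a'\|^2+CR .
\]
The lemma follows in this case. From now on $L\le n$. Then $V\le2n$, and so
\begin{equation}\label{Q}
Q\le C,\qquad n(1+\lambda)^2Q^2\le CV .
\end{equation}

\textbf{Step 2: concentration of $T^2$.} Replace $\eps_i$ by an independent copy $\eps_i'$, and put $y_i'=S_{\lambda/4}(\eps_i')$. By $\nabla T^2=2b$ and Lemma \ref{det}(b), this changes $T^2$ by at most
\[
|\eps_i-\eps_i'|\Big(6|y_i|+6|y_i'|+\frac8n\sum_{i'\ne i}|y_{i'}|\Big).
\]
Let $\Delta_i$ be the Doob martingale differences of $T(\eps)^2$ for the filtration $\mathcal F_i$ generated by $\eps_1,\dots,\eps_i$. On the event $G_i=\{\sum_{i'<i}|y_{i'}|\le nQ\}\in\mathcal F_{i-1}$,
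\[
|\Delta_i|\le E\big[\,|\eps_i-\eps_i'|(6|y_i|+6|y_i'|+16Q)\ \big|\ \eps_i\big].
\]
Jensen's inequality, the argument for \eqref{mom}, and $Q\le C$ give
\[
E[\,|\Delta_i|^s1_{G_i}\mid\mathcal F_{i-1}]\le(\kappa+Q^2)\,C^ss!,\qquad s\ge2 .
\]
The variables $\Delta_i1_{G_i}$ are again martingale differences. Summing the exponential series and using \eqref{Q}, we obtain $E\exp(\theta\sum_i\Delta_i1_{G_i})\le e^{C\theta^2V}$ for $|\theta|\le c$. On $G$, every $G_i$ occurs and the sum equals $T(\eps)^2-m$. So $|T(\eps)^2-m|\le CR$ on $G$, outside an event of probability $2e^{-L}$.

\smallskip\textbf{Step 3: the cross term.} Write $b=b(\eps)$. Let $\mathcal M$ be a uniformly random collection of $\lfloor n/2\rfloor$ disjoint pairs, and let $c_n=(n-1)/(2\lfloor n/2\rfloor)\le1$. Then
\[
\ip ab=\frac1n\sum_{i<i'}(a_i-a_{i'})(b_i-b_{i'})=c_nE_{\mathcal M}\sum_{\{i,i'\}\in\mathcal M}(a_i-a_{i'})(b_i-b_{i'}).
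\]
Fix $\mathcal M$. Exchanging $\eps_i$ and $\eps_{i'}$ within a pair preserves the law of $\eps$ and the event $G$. It reverses the sign of that pair's term and leaves the other terms unchanged. Apply Jensen's inequality in $\mathcal M$, and average over all such exchanges. With $d_{ii'}=|a_i-a_{i'}|$, this gives
\begin{align*}
E[e^{\theta\ip ab}1_G]&\le\max_{\mathcal M}E\Big[1_G\prod_{\mathcal M}\cosh\{\theta d_{ii'}(b_i-b_{i'})\}\Big]\\
&\le\max_{\mathcal M}E\prod_{\mathcal M}\cosh\{\theta d_{ii'}(|y_i|+|y_{i'}|+8Q)\}\\
&\le\max_{\mathcal M}\prod_{\mathcal M}\{E\cosh(3\theta d_{ii'}y_1)\}^2\exp(288\,\theta^2d_{ii'}^2Q^2).
\end{align*}
The second line uses Lemma \ref{det}(b). The third uses independence and the inequality $\cosh(t_1+t_2+t_3)\le\prod_{s=1}^3\cosh(3t_s)$.

Let $|\theta|\le c$. If $d_{ii'}\le8\lambda$, then $3d_{ii'}|y_1|\le24\zeta_1$, so by \eqref{mom} and \eqref{Q} the pair contributes a factor of at most $e^{C\theta^2V/n}$. If $d_{ii'}>8\lambda$, then $d_{ii'}\le2(|a_i'|+|a_{i'}'|)$. Since $|y_1|\le|\eps_1|$ and $Q\le C$, the factor is then at most $\exp\{C\theta^2(|a_i'|^2+|a_{i'}'|^2)\}$. Therefore
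\[
E[e^{\theta\ip ab}1_G]\le\exp\{C\theta^2(V+\|a'\|^2)\}.
\]
On $G$, outside an event of probability $e^{-L}$, it follows that $-\ip ab\le C(R+\sqrt L\|a'\|)\le\frac14\|a'\|^2+CR$. \done

\pf{Theorem \ref{finite}} Apply Lemma \ref{conc} to every column and take a union bound. The number $m$ is the same for all columns. By Lemma \ref{det}(c), there is a universal $C_0$ such that, with probability at least $1-\delta$, for all $j$,
\[
T(\eps_j)^2\le CV,\quad|T(\eps_j)^2-m|\le C_0R,\quad T(x_j)^2\ge m-C_0R+\tfrac12\|S_{2\lambda}(a_{0j})\|^2 .
\]
For $j\notin\A$ we have $T(x_j)=T(\eps_j)$, and at least one such $j$ exists. Hence $|\min_jT(x_j)^2-m|\le C_0R$. With $C_*=2C_0$,
\[
m+C_0R\le\gamma_2^2\le m+3C_0R ,
\]
and \eqref{sandwich} follows from Lemma \ref{prox}.

On the same event, $\gamma_2^2\le CV+C_*R\le C'V$ and $T(\eps_j)\le\gamma_2$ for all $j$. Lemmas \ref{prox} and \ref{det}(c) give
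\[
\|\widehat a_j-a_{0j}\|^2\le\Big(2\gamma_2+\sqrt{2\gamma_1J(a_{0j})}\Big)^2\le12\gamma_2^2+3\gamma_1J(a_{0j}).
\]
Columns outside $\A$ have zero error. Summing over $\A$ proves \eqref{pred}. \done

\pf{Theorem \ref{upper}} The values of $\delta$ sum to at most $1/p$. So with probability at least $1-1/p$, \eqref{sandwich} holds at every grid point. Let $j$ and $k$ satisfy the inequality in \eqref{kcond}, and put $z=\sqrt{n\ell}/k$ and $r=r_k$. At this grid point,
\[
\lambda^2=128r,\qquad\sqrt\kappa=e^{-r}\le\frac e{1+z},\qquad L\le5\ell+r\le(5+r)\ell .
\]
Since $r\le\log(1+z)$ and $z/(1+z)\le\min\{1,\log(1+z)\}$,
\[
\sqrt{n\kappa L}\le ek\frac z{1+z}(5+r)\le6ek\log(1+z).
\]
Thus $R\le C\psi(k)$ and $k\lambda^2\le128\psi(k)$. The triangle inequality on the $k$ largest entries gives
\[
\|S_{2\lambda}(a_{0j})\|\ge C^*\sqrt{\psi(k)}-2\lambda\sqrt k\ge(C^*-23)\sqrt{\psi(k)} .
\]
For a large enough $C^*$ this exceeds $2\sqrt{C_*R}$, so $j\in\hA_r$. \done

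\subsection*{A.3 Proof of Theorem \ref{lower}}

For $v\in\mathbb R^n$, let $D(v)$ be the Kullback--Leibler divergence of the law of $v_\pi+Z$ from that of $Z$. Here $v_\pi$ is $v$ rearranged by an independent uniform permutation $\pi$.

\begin{lemma}\label{kl}
Let $W=\sum_iv_i^2e^{v_i^2}$ and $U=\{(\sum_iv_i)^2+W^2/2+(1+\log n)W\}/n$. Then $D(v)\le U$. If $\|v\|_\infty\le\omega\le1$, then $D(v)\le(\frac12+C\omega)U$.
\end{lemma}

\pf{Lemma \ref{kl}} Let $\Lambda_s$ be the empirical distribution of $s$ entries of $v$ drawn without replacement. Apply the chain rule, and at coordinate $i$ condition additionally on $\pi(1),\dots,\pi(i-1)$. By convexity,
\begin{equation}\label{chain}
D(v)\le\sum_{s=1}^nE\,{\rm KL}\big(\Lambda_s*\mathcal N(0,1)\,\big\|\,\mathcal N(0,1)\big).
\end{equation}
Each divergence is at most the corresponding chi-square divergence, which is $\chi^2(\Lambda)=\iint(e^{tt'}-1)\,d\Lambda(t)\,d\Lambda(t')$ at $\Lambda=\Lambda_s$. Put $W_1=\sum_i(e^{v_i^2}-1)$ and $W_2=\sum_{i,i'}(e^{v_iv_{i'}}-1)=n^2\chi^2(\Lambda_n)$. Both are nonnegative, so
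\[
E\chi^2(\Lambda_s)=\frac{W_1}{sn}+\frac{s-1}s\,\frac{W_2-W_1}{n(n-1)}\le\frac{W_1}{sn}+\frac{W_2}{n^2}.
\]
We have $W_1\le W$. From $e^t-1\le t+t^2e^{|t|}/2$ and $|v_iv_{i'}|\le v_i^2+v_{i'}^2$ we get $W_2\le(\sum_iv_i)^2+W^2/2$. Hence $\sum_sE\chi^2(\Lambda_s)\le U$, which proves the first claim.

Now let $\Lambda$ be supported on $[-\omega,\omega]$, with moments $m_1,m_2,\dots$. The likelihood ratio $g(z)=\int e^{tz-t^2/2}d\Lambda(t)$ is at least $e^{-\omega|z|-\omega^2/2}$. Taylor's theorem gives $g\log g-g+1\le(g-1)^2/\{2\min(g,1)\}$. With $g=g(Z_1)$, the Cauchy--Schwarz inequality yields
\[
E[g\log g]\le\tfrac12E\big[(g-1)^2e^{\omega|Z_1|+\omega^2/2}\big]\le\tfrac12\chi^2(\Lambda)+C\omega\{E(g-1)^4\}^{1/2}.
\]
For $|t|\le1$ we have $|e^{tz-t^2/2}-1-tz|\le Ct^2e^{2|z|}$. Therefore $\{E(g-1)^4\}^{1/2}\le C(m_1^2+m_2^2)$. This is at most $C\chi^2(\Lambda)$, because $\chi^2(\Lambda)=\sum_{s\ge1}m_s^2/s!$. Substitution in \eqref{chain} proves the second claim. \done

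\pf{Theorem \ref{lower}} Let $a=a_{0j}$, and let $P_0$ be the law of the data when column $j$ is set to zero. For each of the $p-p_0+1$ indices $j'\in\{j\}\cup\A^c$, let $P_{j'}$ be the law obtained from $P_0$ by adding $a_\pi$ to column $j'$. Each $P_{j'}$ is a mixture over $\mathcal O(A_0,j)$, and ${\rm KL}(P_{j'}\|P_0)\le D(a)$. The informative set identifies $j'$. By (F1), every selector has maximal error at least
\begin{equation}\label{fano}
1-\frac{D(a)+\log2}{\log(p-p_0+1)} .
\end{equation}
As $p\ge32$ and $p_0\le p/2$, this is at least $1/2$ if $D(a)\le\ell/5$. It therefore suffices to show that $\eta=N(a)\le1/3$ implies $D(a)\le C\eta^2\ell$.

Let $h=\sqrt{n\ell}$ and $\phi(k)=k\log(1+h/k)$. The function $\phi$ is increasing and at most $h$. Let $k_0$ be the number of $k\in\{1,\dots,n\}$ with $\phi(k)\le\ell$. Write $a=a'+a''$, where $a'$ keeps the $k_0$ entries of largest magnitude. Then $\|a'\|^2\le2\eta^2\ell$.

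Let $Z'$ be an independent copy of $Z$. The sum of $\sqrt2a''_\pi+Z$ and $\sqrt2a'_\pi+Z'$, divided by $\sqrt2$, has the law of $a_\pi+Z$. Data processing, the chain rule and convexity give
\[
D(a)\le D(v)+\|a'\|^2,\qquad v=\sqrt2a''.
\]
If $k_0=n$, then $v=0$ and we are done. Otherwise $\psi(k)\le2\phi(k)$ for $k>k_0$. Number the entries by decreasing $|a_i|$. Then
\[
v_k^2\le4\eta^2\log(1+h/k)\quad\text{for all }k,\qquad\|v\|^2\le4\eta^2h .
\]
Since $4\eta^2\le1/2$, splitting the sum that defines $W$ at $k=h$ gives
\[
W\le4\eta^2\int_0^h\log(1+h/t)\sqrt{1+h/t}\,dt+\sqrt2\|v\|^2\le C\eta^2h .
\]
Because $a$ is centered, $(\sum_iv_i)^2/n=2(\sum_ia_i')^2/n\le2\|a'\|^2$. Lemma \ref{kl} now gives
\[
D(v)\le4\eta^2\ell+C\eta^4\ell+C\eta^2(1+\log n)\sqrt{\ell/n}\le C\eta^2\ell ,
\]
as required. \done

\subsection*{A.4 Proof of Theorem \ref{sharp}}

Throughout, $k=\ell\nu^{1-\beta+o(1)}$ and $\rho=\rho(\beta)$.

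\medskip\noindent\textbf{Part (a), $\beta<1/2$.} Take $\gamma_1=0$, so that $T(x_j)=\|x_j\|$. Let $t=(1+\eta)^2\ell$ and
\[
\gamma_2^2=n+2\sqrt{nt}+2t=n+\{2(1+\eta)+o(1)\}\sqrt{n\ell}.
\]
By (F3), all noise features are removed with probability tending to one. Next apply (F3) and the normal tail bound with exponent $\{\ell(1+\log p_0)\}^{1/2}=o(\ell)$, and take a union bound over $\A$. With probability tending to one,
\begin{equation}\label{chi}
\big|\|x_j\|^2-n-\|a_{0j}\|^2\big|\le o(\sqrt{n\ell})+o(\sqrt\ell)\|a_{0j}\|\qquad\text{for all }j\in\A .
\end{equation}
Since $\|a_{0j}\|^2=\mu_j^2k(n-k)/n\ge2(1+\eta)^2\sqrt{n\ell}$, all informative features are kept. This argument uses the columns only through their norms.

\medskip\noindent\textbf{Part (a), $\beta>1/2$.} For a constant $\tau>0$ chosen below, let $t=\sqrt{2\tau\log\nu}$ and $\lambda=t+2$. Let $m=ET(Z)^2$ and $\gamma_2=\sqrt m+(1+\eta/2)\sqrt{2\ell}$. By (F2), all noise features are removed with probability tending to one.

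For an informative column $a=\mu_jH\one_B$, put $\Gamma=E\|b(a+Z)-b(Z)\|^2$. By symmetry we may assume $\mu_j>0$. Since $Eb(Z)=0$, Lemma \ref{det}(c) and (F2) give $ET(a+Z)\ge\sqrt{m+\Gamma}-1$. By (F2) and $\log p_0=o(\ell)$, it suffices to prove that, uniformly in $a$,
\begin{equation}\label{goal}
\sqrt{m+\Gamma}-\sqrt m\ge(1+\eta-o(1))\sqrt{2\ell}.
\end{equation}

We first bound $m$. Let $v=Z-S_t(Z)$. If $\|Z\|^2\le2n$, the average of $v$ over any set of size at least $n/2$ is at most $2$ in absolute value. Its average over any set is at most $t$ in absolute value. Lemma \ref{det}(a) then gives $T(Z)\le\|S_t(Z)\|$. Since $E(|Z_1|-t)_+^2\le e^{-t^2/2}$,
\[
m\le n\nu^{-\tau}+E\big[\|Z\|^21\{\|Z\|^2>2n\}\big]=\ell\nu^{1-\tau}+o(1).
\]

If $\beta>1$, take $\tau=2$. Then $m=o(\ell)$ and $k\lambda^2=o(\ell)$. Lemma \ref{det}(c) gives $\sqrt\Gamma\ge\sqrt k\{\mu_j(1-k/n)-2\lambda\}$, and \eqref{goal} follows.

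If $1/2<\beta<1$, take $\tau=\min(1,4\rho)$. Substitution shows that
\begin{equation}\label{expo}
1-\beta-(\sqrt\tau-\sqrt\rho)^2=(1-\tau)/2 .
\end{equation}
Fix $\rho'$ with $\rho<\rho'<\min\{\tau,(1+\eta)^2\rho\}$. Eventually $a_i\ge\sqrt{2\rho'\log\nu}$ for $i\in B$. We have $b_i(a+Z)\ge a_i+(HZ)_i-\lambda$ and $(HZ)_i\sim\mathcal N(0,1-1/n)$. Hence, for $i\in B$,
\[
Eb_i(a+Z)^2\ge P\{b_i(a+Z)\ge1\}\ge\nu^{-(\sqrt\tau-\sqrt{\rho'})^2+o(1)}.
\]
By exchangeability, $Eb_i(Z)^2=m/n\le2\nu^{-\tau}$, which is of smaller order. The triangle inequality in $L^2$ and summation over $B$ give
\[
\Gamma\ge\ell\,\nu^{1-\beta-(\sqrt\tau-\sqrt{\rho'})^2+o(1)}.
\]
By \eqref{expo}, $\Gamma/(\ell+\sqrt{m\ell})\to\infty$, and this implies \eqref{goal}.

\medskip\noindent\textbf{Part (b).} Let $\mu=(1-\eta)\mu_*$ and $a=\mu H\one_B$ with $|B|=k$. The class $\Theta(k,\mu)$ contains $\mathcal O(A_0,j)$ whenever it contains $A_0$. By \eqref{fano}, it suffices to show that $\limsup D(a)/\ell<1$.

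If $\beta<1/2$, then $\|a\|^2=2(1-\eta)^2\sqrt{n\ell}$ and $\|a\|_\infty^2\le\nu^{\beta-1/2+o(1)}\to0$. The second claim of Lemma \ref{kl} gives $D(a)\le\{(1-\eta)^4+o(1)\}\ell$.

If $\beta>1$, convexity gives $D(a)\le\|a\|^2/2\le(1-\eta)^2\ell$.

Let $1/2<\beta<1$. Replacing the component along $\one$ by fresh noise shows, by data processing, that $D(a)\le D(\mu\one_B)$. Generate a uniform $k$-subset by drawing $k$ disjoint blocks of size $d=\lfloor n/k\rfloor$ at random, and then one uniform element from each block. Conditioning on the blocks and using convexity,
\begin{align*}
D(\mu\one_B)&\le k\,E\log\Big\{\frac1d\Big(e^{\mu Z_1+\mu^2/2}+\sum_{i=2}^de^{\mu Z_i-\mu^2/2}\Big)\Big\}\\
&\le k\,E\log\big(1+d^{-1}e^{\mu Z_1+\mu^2/2}\big)\le\frac k\theta\,d^{-\theta}e^{\theta(1+\theta)\mu^2/2},\qquad0<\theta\le1 .
\end{align*}
The last two steps use Jensen's inequality in $Z_2,\dots,Z_d$ and $\log(1+x)\le x^\theta/\theta$. Thus
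\[
D(a)/\ell\le\nu^{1-\beta(1+\theta)+(1-\eta)^2\rho\,\theta(1+\theta)+o(1)}.
\]
Take $\theta=1$ if $\beta\le3/4$, and $\theta=\sqrt{1-\beta}/(1-\sqrt{1-\beta})$ otherwise. In both cases $1-\beta(1+\theta)+\rho\,\theta(1+\theta)=0$, so $D(a)/\ell\to0$. \done

\subsection*{A.5 Proofs of Theorem \ref{qtwo} and Proposition \ref{prop}}

\pf{Theorem \ref{qtwo}} When $\gamma_1=0$ the estimator does not depend on $q$, so (a) follows from the first case of Section A.4 with a smaller $\eta$. For (b), we first derive two deterministic inequalities.

The optimality condition is $X-\widehat A=Y+Y'$, where $Y$ and $Y'$ are subgradients of the fusion and group penalties. The dual of the $\ell_q$ norm dominates the Euclidean norm, so each row of $Y$ has norm at most $\lambda$. Each column of $Y'$ has norm at most $\gamma_2$. Hence
\begin{equation}\label{budget}
\sum_{j\notin\hA}(\|x_j\|-\gamma_2)_+^2\le\|Y\|_F^2\le n\lambda^2 .
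\end{equation}

Suppose that $\emptyset\ne\hA\subseteq\A$. Put $\xi=\max_{j\in\A}\|x_j\|$, $M=\max_i\sum_{j\in\A}|X_{ij}|$ and $\Omega=\sum_{i<i'}\|\widehat A_{i\cdot}-\widehat A_{i'\cdot}\|_q$. Optimality along the ray through $\widehat A$ gives
\[
\ip{X}{\widehat A}=\|\widehat A\|_F^2+\gamma_1\Omega+\gamma_2\sum_j\|\widehat a_j\| .
\]
On the other hand, $\ip X{\widehat A}\le\xi\sum_j\|\widehat a_j\|$. Since $X$ is centered, also
\[
\ip X{\widehat A}=\frac1n\sum_{i<i'}\ip{X_{i\cdot}-X_{i'\cdot}}{\widehat A_{i\cdot}-\widehat A_{i'\cdot}}\le\frac{2M}n\Omega .
\]
These three relations give $\lambda/(2M)+\gamma_2/\xi<1$, that is, $\lambda<2M(\xi-\gamma_2)/\xi$. Combining this with \eqref{budget},
\begin{equation}\label{count}
\#\{j\notin\A:\|x_j\|\ge\xi\}\le4nM^2/\xi^2 .
\end{equation}

Inequality \eqref{count} does not involve the tuning parameters, so it remains to show that it fails with probability tending to one. By \eqref{chi}, with probability tending to one,
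\[
n/2\le\xi^2\le n+(2-\eta/2)\sqrt{n\ell}.
\]
Likewise $M\le p_0\{\max_j\|a_{0j}\|_\infty+4\sqrt{\log(np_0)}\}\le p^{o(1)}$. So the right side of \eqref{count} is at most $p^{o(1)}$. The number of noise features with $\|x_j\|^2\ge n+(2-\eta/2)\sqrt{n\ell}$ is binomial. By (F3) its mean is $p^{1-(1-\eta/4)^2+o(1)}$, and by Chebyshev's inequality it exceeds half its mean with probability tending to one. Thus \eqref{count} fails. \done

\pf{Proposition \ref{prop}} (a) By Lemmas \ref{prox} and \ref{det}(a), $\widehat a_j=0$ whenever $\|a_{0j}+\eps_j\|_\infty\le\lambda/2$. Also $P(\max_{i,j}|\eps_{ij}|>t)\le2npe^{-t^2/2}$. Taking $t=\lambda/2$ proves the first claim. Under \eqref{old} we have $\lambda/2>2\sqrt{n\ell}$, and taking $t=\sqrt{n\ell}$ proves the second.

(b) Take $p=n^2$, $u_j=1$, $\gamma_2=n^{-2}$ and $\gamma_1=5\{\log(p\binom n2)/n\}^{1/2}$, with one informative column whose entries are bounded. Then \eqref{old} holds. By (F3), all noise features have $\|x_j\|^2\ge n/2$ with probability tending to one. On that event, \eqref{budget} shows that at most $O(\lambda^2)=O(n\log n)$ of the $n^2-1$ noise features are removed. They are exchangeable, so each is removed with probability tending to zero. \done

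\end{document}
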